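\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\he}{\hat{\epsilon}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\one}{\mathbf{1}}

\title{Budget-Fidelity Limits of Label Crowdsourcing\\ with Queries of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In label crowdsourcing (CS), the labels of a large dataset are inferred from unreliable answers to queries. Lahouti and Hassibi identified the smallest number of queries per item, $R_{\min}$, that meets a target error probability when one query may involve the entire dataset. This work determines, up to a logarithmic factor, the extra budget needed when a query involves at most $k$ items. For any label distribution and any pool of symmetric workers of capacity $C$, non-adaptive queries achieve $R_{\min}+(\ln k+O(1))/(2Ck)$. Conversely, $R_{\min}+\Omega(1/k)$ is necessary, except in one explicit case where asking for each label once is optimal. The earlier converse for such queries gave an excess exponentially small in $k$, for binary labels and perfect workers. Our converse extends to adaptive queries outside a discrete set of fidelities. For batched queries with spammer-hammer workers, the excess is shown to be of exact order $\ln k/k$.
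\end{abstract}

\section{Introduction}
Crowdsourcing obtains labels for a large dataset by paying many imperfect workers to answer small questions. Lahouti and Hassibi \cite{LH} treated the labels as a source, the workers as channels and the queries as a code. Their main result is that the least budget for a given fidelity is the rate-distortion function of the labels divided by the capacity of the crowd. It is proved by source-channel separation, which places no bound on the number of items in a query. A worker, however, can inspect only a limited number $k$ of items. The question is how much of the budget this restriction costs.

The closest earlier work is by Mazumdar and Pal \cite{MP}, who formulated the problem as locally encodable source coding, a notion that also appears in \cite{MM}. For binary labels and perfect workers, their Theorem 6 shows that $k$-item queries miss the rate-distortion limit by a term exponentially small in $k$. Constructions have mostly used particular query functions: AND \cite{MP}, majority \cite{RP}, and XOR \cite{PMP,KC}. XOR queries approach the limit for exact recovery, but by results of Ancheta and Wu (see \cite{Wu}) they stay away from it at intermediate fidelities, whatever their size. Another option is to code disjoint blocks of $k$ items separately. With perfect workers this costs about $\ln k/(2k)$ nats per item \cite{ZYW}. With noisy workers, separation on each block costs $O(\sqrt{\ln k/k})$. Kochman, Ordentlich and Polyanskiy \cite{KOP} proved that every block code loses $\Omega(k^{-1/2})$ for uniform bits over a binary symmetric channel at more than one query per item.

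In this work, the excess budget of the best $k$-item scheme is shown to be $k^{-1+o(1)}$ throughout the setting of \cite{LH}, apart from one case in which it is zero. The upper bound shows that noisy workers allow the same overhead of $\ln k/(2k)$ nats as noiseless block compression, so overlapping queries escape the bound of \cite{KOP}. The lower bound raises the exponentially small term of \cite{MP} to order $1/k$, and covers general labels, noisy workers and, at almost every fidelity, adaptive queries. A factor $\ln k$ remains between the two bounds in general. We close it for batched queries and spammer-hammer workers.

\section{Modeling Crowdsourcing with Small Queries}
This Section adds a constraint on query size to the model of \cite{LH}. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $x_+=\max(x,0)$.

\subsection{Labels: Source}
The labels $B_1,\dots,B_n$ of $n$ items are iid on $[N]$, $N\ge2$, with distribution $P=(p_1,\dots,p_N)$ and entropy $H=H(P)$. We assume $p_1\ge\dots\ge p_N>0$. We write $B_T$ for the labels of a set $T$ of items, $B^n$ for all labels, and $B_{\sim i}$ for all labels except $B_i$.

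\subsection{Workers: Channels}
A query has a correct answer $u\in[M]$, $M\ge 2$. It goes to a worker whose skill level $\epsilon$ is drawn independently for each query from a distribution with finite support $\cE\subset[0,1-1/M]$. The worker responds through the $M$-ary symmetric channel (MSC)
\[
W_\epsilon(v|u)=1-\epsilon\ \text{ if } v=u,\qquad W_\epsilon(v|u)=\frac{\epsilon}{M-1}\ \text{ if } v\ne u.
\]
When the crowdsourcer knows the skill levels (SL-CS), the observation from query $j$ is $Y_j=(\epsilon_j,V_j)$, where $V_j$ is the response. The capacity of the crowd is
\[
C=\ln M-E\,H_M(\epsilon),\qquad H_M(\epsilon)=H(W_\epsilon(\cdot|u)),
\]
and we assume $C>0$. When the skill levels are unknown (SL-UK), the crowd acts as a single MSC with parameter $E(\epsilon)$. Our MSC results therefore apply to SL-UK upon replacing $\cE$ by $\{E(\epsilon)\}$. The spammer-hammer pool SHC($q$), $0<q\le1$, has $\epsilon=0$ with probability $q$ and $\epsilon=1-1/M$ otherwise. Under SL-CS its capacity is $q\ln M$.

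\subsection{$k$-Item Queries and Inference: Coding}
A \emph{$k$-item query} consists of a set $S$ of at most $k$ items and an arbitrary function $f:[N]^S\to[M]$. Its correct answer is $f(B_S)$. A scheme asks $m$ such queries and computes estimates $\hat B_1,\dots,\hat B_n$ from $Y=(Y_1,\dots,Y_m)$. It is \emph{non-adaptive} if the queries are fixed in advance, and \emph{adaptive} if query $j$ may depend on $Y^{j-1}=(Y_1,\dots,Y_{j-1})$.

\subsection{Fidelity and the Design Problem}
The error probability of a scheme is $P_e=\frac1n\sum_i\Pr(\hat B_i\ne B_i)$. Fix a target $0<\he<1-p_1$; larger targets need no queries. We study
\[
R_k=\inf\{m/n:\ \text{a non-adaptive $k$-item scheme with $n$ items and $m$ queries has } P_e\le\he\},
\]
where $n$ is unrestricted, and its adaptive counterpart $R_k^{\ad}\le R_k$. All constants, including those in $O(\cdot)$, may depend on $P$, $M$, the worker pool and $\he$, and on nothing else.

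\section{Budget-Fidelity Limits with $k$-Item Queries}
We first recall the limit for unrestricted queries and then bound the excess over it.

\subsection{Background}
Let $\theta\in(0,p_2)$ be the unique solution of $\sum_{b\ge2}\min(p_b,\theta)=\he$, and put
\begin{equation}\label{eQ}
\lambda=\ln\frac{1-\he}{\theta}>0,\qquad Q_a(b)=\min(p_b,\theta)\,e^{\lambda\one[a=b]}\quad(a,b\in[N]).
\end{equation}
The total mass of $Q_a$ is $\he+\theta+\min(p_a,\theta)(e^\lambda-1)$. This is at most $1$, with equality exactly when $p_a\ge\theta$. The distributions in $\cQ=\{Q_a:p_a\ge\theta\}$ are the posteriors of a label under an ideal lossy description. The Hamming rate-distortion function, due to Erokhin \cite{Er}, is
\begin{equation}\label{er}
r=H-H(Q_1)=H+\sum_bp_b\ln\min(p_b,\theta)+\lambda(1-\he)>0.
\end{equation}

\begin{theorem}[Lahouti and Hassibi \cite{LH}, Theorems 2 and 3]\label{TLH}
With queries of unrestricted size, the infimum of the number of queries per item needed for $P_e\le\he$ is $R_{\min}=r/C$.
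\end{theorem}
The numerator is given in \cite{LH} as $H-H_N(\he)$. This equals $r$ when $\he\le(N-1)p_N$, and must be replaced by (\ref{er}) otherwise.

\subsection{Bounds on the Excess Budget}
Our construction starts from a block quantizer. The term $\frac12\ln\ell$ in the next lemma is classical \cite{ZYW}. Appendix \ref{AQ} proves the form we need, with a bounded remainder and for every $P$ and $\he$.

\begin{lemma}\label{LQ}
For all large $\ell$ there is a codebook in $[N]^\ell$ of size $K$, with $\ln K=\ell r+\frac12\ln\ell+O(1)$, such that the expected Hamming distance from $B^\ell$ to its nearest codeword is at most $\ell\he-1$.
\end{lemma}

\begin{theorem}\label{TUp}
For every label distribution and MSC pool, under SL-UK or SL-CS, and for all large $k$,
\[
R_k\le R_{\min}+\frac{\ln k+O(1)}{2Ck}.
\]
This budget is attained by a scheme on $n=O(k^3\ln k)$ items.
\end{theorem}
The proof is in Appendix \ref{AUp}. The items are divided into long blocks of nearly $k$ items and short blocks of about $k/\ln k$ items. Each query is a random function of the quantized values of one long and one short block. The short blocks link the long ones, so that worker errors average out over all $n$ items. Random nonlinear checks were used for lossless compression in \cite{MM}.

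A converse has to allow for an exception. Call the problem \emph{matched} if $P$ is uniform, $M=N$ and $\cE=\{\he\}$. Asking for each label once then gives $R_1=R_{\min}=1$, a familiar instance of optimal uncoded transmission \cite{GRV}. For adaptive schemes we exclude a little more. Let $\beta_\epsilon=\ln\frac{(1-\epsilon)(M-1)}{\epsilon}$. Call $\he$ \emph{resonant} if $0\notin\cE$ and $\lambda-\ln(p_1/p_2)$ is an integer multiple of $\beta_\epsilon$ for every $\epsilon\in\cE$ with $\epsilon<1-1/M$. Since $\lambda$ is strictly decreasing in $\he$, only finitely many resonant values lie above any positive number.

\begin{theorem}\label{TLow}
For every label distribution and MSC pool, under SL-UK or SL-CS, the following hold.
\begin{enumerate}
\item[(a)] If the problem is not matched, there is $c>0$ such that $R_k\ge R_{\min}+c/k$ for all $k\ge1$.
\item[(b)] If $\he$ is not resonant, there is $c>0$ such that $R^{\ad}_k\ge R_{\min}+c/k$ for all $k\ge1$.
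\end{enumerate}
\end{theorem}

The constant comes from a problem about one item. A \emph{test} asks a bounded number of queries $f:[N]\to[M]$ about a single label $B\sim P$ and ends with a posterior $\Pi$. Let $D(\Pi\|Q)=\sum_b\Pi(b)\ln(\Pi(b)/Q(b))$. For $Q$ of mass at most $1$, this is nonnegative and vanishes only if $\Pi=Q$. Define
\[
\rho(\Pi)=\min_aD(\Pi\|Q_a),\qquad \gamma=\inf_{\text{non-adaptive tests}}E\rho(\Pi),\qquad \gamma^{\ad}=\inf_{\text{adaptive tests}}E\rho(\Pi).
\]
Theorem \ref{TLow} is the combination of the following two lemmas, proved in Appendices \ref{ALow} and \ref{AGam}.

\begin{lemma}\label{LLow}
For all $k\ge1$,
\[
R_k\ge R_{\min}+\frac{\min(\gamma,H)^2}{2HCk},\qquad R^{\ad}_k\ge R_{\min}+\frac{\min(\gamma^{\ad},H)^2}{2HCk}.
\]
\end{lemma}

\begin{lemma}\label{LGam}
If the problem is not matched then $\gamma>0$. If $\he$ is not resonant then $\gamma^{\ad}>0$.
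\end{lemma}

The idea behind Lemma \ref{LLow} is that the excess budget bounds the divergence of the joint posterior from a product of ideal posteriors. Once all other labels are revealed, a scheme becomes a test of the remaining item, so the posterior of that item is not ideal. Because queries are small, this persists when a fraction of order $1/k$ of the other labels is hidden. Revealing the labels in random order adds up these defects. The random order is borrowed from the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}, and the resulting integral is a form of the area theorem \cite{AKB}.

Theorems \ref{TUp} and \ref{TLow} show that, unless the problem is matched, the smallest $k$ with $R_k\le R_{\min}+\delta$ satisfies
\[
\frac c\delta\le k\le(1+o(1))\frac{\ln(1/\delta)}{2C\delta}\qquad(\delta\to0).
\]

\section{Batched Queries}
A taskmaster may prepare one set of items and ask many questions about it. Call a non-adaptive scheme \emph{$d$-batched} if its queries form $m/d$ batches of $d$ queries, with all queries of a batch using the same set $S$. Different batches may overlap arbitrarily, and each query still goes to an independently drawn worker. Let $R_{k,d}$ be the least budget of such $k$-item schemes, so that $R_{k,1}=R_k$. Appendix \ref{AUp} proves the bound of Theorem \ref{TUp} for $R_{k,d}$, uniformly in $1\le d\le k/\ln^6k$.

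\subsection{Performance of Batched Queries with an SHC Pool}
For large batches the logarithm in Theorem \ref{TUp} is necessary. The hammers' answers to a batch confine its labels to a small set, on which the posterior has constant density relative to the prior. The next lemma says that a mixture of ideal posteriors cannot imitate such a density. The proofs of the lemma and the theorem are in Appendices \ref{AWeak} and \ref{ABat}.

\begin{lemma}\label{LWeak}
There is a constant $c_0\ge1$ with the following property. Let $J$ be a set of at most $k$ items, let $\bar Q$ be a mixture of products $\prod_{i\in J}Q_{a_i}$, and let $\psi=\bar Q/P^J$, where $P^J$ is the law of $B_J$. Then
\[
P^J(\psi\ge u)\le\frac{c_0\sqrt k}{u\ln u}\qquad\text{for all }u\ge4.
\]
\end{lemma}
This is an elementary, dimension-dependent relative of Talagrand's convolution conjecture. The conjecture was proved on the Boolean cube in \cite{LGF}, building on work of Y.~Chen; we do not use that result.

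\begin{theorem}\label{TBat}
For an SHC($q$) pool under SL-CS there are constants $c_1,c_2>0$ such that, for $1\le d\le k$,
\[
R_{k,d}\ge R_{\min}+\frac{c_1}{k}\Big(\ln\frac d{\sqrt k}-c_2\Big).
\]
Consequently $R_{k,d}-R_{\min}=\Theta(\ln k/k)$ when $d=\lfloor k^\nu\rfloor$ for a fixed $\nu\in(\frac12,1)$, with a lower constant that also depends on $\nu$.
\end{theorem}

We do not know whether the logarithm is necessary without batching, or whether Theorem \ref{TLow}(b) extends to resonant fidelities that are not matched. A similar logarithm arises in computing majority from functions of $k$ variables. There it is necessary in one model \cite{LRT} and can be removed in another \cite{LR}.

\subsection{A Numerical Example}
Take uniform binary labels and an SHC pool under SL-CS. Then $Q_a$ puts mass $1-\he$ on $a$, and every test ends with a point mass or the uniform posterior. The corresponding values of $\rho$ are $-\ln(1-\he)$ and $-\frac12\ln(4\he(1-\he))$. The first is the minimum when $\he\le1/5$, so Lemma \ref{LLow} gives the following.

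\begin{corollary}
For uniform binary labels, an SHC($q$) pool under SL-CS and $0<\he\le1/5$,
\[
R_k^{\ad}\ge\frac1{q\ln M}\Big(\ln2-H_2(\he)+\frac{\ln^2(1-\he)}{2k\ln2}\Big)\qquad\text{for all }k\ge1.
\]
\end{corollary}
At $\he=0.2$, for any $q$ and $M$, we obtain
\[
1+\frac{0.18}{k}\le\frac{R_k^{\ad}}{R_{\min}}\le\frac{R_k}{R_{\min}}\le1+\frac{2.6\ln k+O(1)}{k}.
\]
As with Theorem \ref{TLH}, the upper bound is an existence result. We make no claim that its queries are easy to answer or that its decoder is efficient.

\begin{thebibliography}{99}\small
\bibitem{AKB} A.~Ashikhmin, G.~Kramer and S.~ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem{Da} J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{DS} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6, 1996.
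\bibitem{Er} V.~Erokhin. $\varepsilon$-entropy of a discrete random variable. \emph{Theory Probab. Appl.}, 3, 1958.
\bibitem{GRV} M.~Gastpar, B.~Rimoldi and M.~Vetterli. To code, or not to code: lossy source-channel communication revisited. \emph{IEEE Trans. Inf. Theory}, 49, 2003.
\bibitem{KC} D.~Kim and H.~W. Chung. Binary classification with XOR queries: fundamental limits and an efficient algorithm. arXiv:2001.11775.
\bibitem{KOP} Y.~Kochman, O.~Ordentlich and Y.~Polyanskiy. A lower bound on the expected distortion of joint source-channel coding. arXiv:1902.07979.
\bibitem{LH} F.~Lahouti and B.~Hassibi. Fundamental limits of budget-fidelity trade-off in label crowdsourcing. \emph{NIPS}, 2016. arXiv:1608.07328.
\bibitem{LR} V.~Lecomte and P.~Ramakrishnan. Optimal shallow circuits for majority. arXiv:2609.34029.
\bibitem{LRT} V.~Lecomte, P.~Ramakrishnan and L.-Y. Tan. The composition complexity of majority. \emph{CCC}, 2022.
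\bibitem{LGF} J.~Lu, S.~Guo and E.~X. Fang. Weak-type bounds for convolution on the Boolean hypercube. arXiv:2608.15515.
\bibitem{MP} A.~Mazumdar and S.~Pal. Semisupervised clustering by queries and locally encodable source coding. \emph{IEEE Trans. Inf. Theory}, 67, 2021. arXiv:1904.00507.
\bibitem{MM} A.~Montanari and E.~Mossel. Smooth compression, Gallager bound and nonlinear sparse-graph codes. \emph{ISIT}, 2008.
\bibitem{PMP} J.~C.-J. Pang, H.~Mahdavifar and S.~S. Pradhan. Coding for crowdsourced classification with XOR queries. arXiv:1906.10637.
\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak and F.~Zane. Satisfiability coding lemma. \emph{FOCS}, 1997.
\bibitem{RP} H.~Roozbehani and Y.~Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.
\bibitem{Wu} Y.~Wu. Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey. arXiv:2608.22837.
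\bibitem{ZYW} Z.~Zhang, E.-H. Yang and V.~K. Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. \emph{IEEE Trans. Inf. Theory}, 43, 1997.
\end{thebibliography}

\appendix
\section*{Appendixes}

\section{Proof of Lemma \ref{LQ}}\label{AQ}
Let $\pi(b)=(p_b-\theta)_+/(1-\he-\theta)$. This is a probability distribution with $0<\pi(1)<1$, and
\begin{equation}\label{epi}
1-\pi(b)+\pi(b)e^\lambda=p_b/\min(p_b,\theta).
\end{equation}
Draw all letters of $K$ codewords independently from $\pi$. Fix a label vector with empirical distribution $P'$. Its number $Z$ of agreements with one codeword is a sum of $\ell$ independent Bernoulli variables, and $\ln Ee^{sZ}=\ell\Lambda_{P'}(s)$, where
\[
\Lambda_{P'}(s)=\sum_bP'(b)\ln(1-\pi(b)+\pi(b)e^s).
\]
By (\ref{epi}) and (\ref{er}), $\Lambda_P'(\lambda)=\theta e^\lambda=1-\he$ and $\lambda(1-\he)-\Lambda_P(\lambda)=r$. Also $\Lambda_P''>0$. Hence $\Lambda^*(P',z)=\sup_s[sz-\Lambda_{P'}(s)]$ is smooth near $(P,1-\he)$, and at that point it has value $r$ and $z$-derivative $\lambda$. The implicit function theorem gives a smooth $z(P')$ with $z(P)=1-\he$ and $\Lambda^*(P',z(P'))=r$. Fix a small $\eta>0$ so that, whenever $\|P'-P\|_2\le\eta$ and $|z-z(P')|\le\eta$, these functions are smooth, the supremum is attained, and $\lambda/2\le\partial_z\Lambda^*\le2\lambda$.

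Let $w$ be an integer with $(P',w/\ell)$ in this range. Tilt the law of the codeword by $e^{sZ}$ with the maximizing $s$. Then $Z$ is a sum of independent Bernoulli variables with mean $w$. When such a sum has an integer mean, the mean is a mode \cite{Da}. By Chebyshev's inequality, the at most $3\sqrt\ell$ integers within $\sqrt\ell$ of $w$ carry probability at least $3/4$. Undoing the tilt gives
\[
\Pr(Z=w)\ge\frac{1}{4\sqrt\ell}\,e^{-\ell\Lambda^*(P',w/\ell)}.
\]

For a constant integer $a_0\ge1$, put $K=\lceil4\sqrt\ell\,e^{\ell r+2\lambda a_0}\rceil$ and $w_0=\lfloor\ell z(P')\rfloor+a_0$. For large $\ell$ and integers $0\le u\le\sqrt\ell$, we have $\ell\Lambda^*(P',(w_0-u)/\ell)\le\ell r+2\lambda a_0-\lambda u/2$. So the largest agreement $Z^*$ among the $K$ codewords satisfies
\[
\Pr(Z^*<w_0-u)\le\exp(-e^{\lambda u/2}).
\]
Sum over $u\ge0$, bounding the at most $\ell$ nonzero terms with $u>\sqrt\ell$ by the term with $u=\lfloor\sqrt\ell\rfloor$. For large $\ell$ this gives $EZ^*\ge w_0-c_3$, where $c_3=1+\sum_{u\ge0}\exp(-e^{\lambda u/2})$ does not depend on $a_0$.

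Now let the labels be random, and let $F$ be the event $\|P'-P\|_2\le\eta$. We have $EP'=P$ and $E\|P'-P\|_2^2\le1/\ell$, and $1-\Pr(F)$ is exponentially small. Taylor's formula gives $E[z(P')\one_F]\ge1-\he-c_4/\ell$, with $c_4$ independent of $a_0$. Therefore
\[
EZ^*\ge\ell(1-\he)-c_4+(a_0-1-c_3)\Pr(F).
\]
For a large enough constant $a_0$ this is at least $\ell(1-\he)+1$. Some codebook does at least as well as the average. \hfill$\square$

\section{Proof of Theorem \ref{TUp}}\label{AUp}
We construct a $d$-batched scheme for any $1\le d\le k/\ln^6k$. All estimates are uniform in $d$, and the theorem is the case $d=1$.

\paragraph{The scheme.} Put
\[
L=\lceil\ln k\rceil,\quad \ell_2=\lfloor k/L\rfloor,\quad \ell_1=k-\ell_2,\quad t_1=Lk^2,\quad t_2=k^2.
\]
Divide $n=t_1\ell_1+t_2\ell_2$ items into $t_1$ long blocks of length $\ell_1$ and $t_2$ short blocks of length $\ell_2$. Take codebooks of sizes $K_1,K_2$ from Lemma \ref{LQ}. The \emph{index} of a block is that of its nearest codeword, with ties broken by a fixed rule. Set
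\[
h=t_1\ln K_1+t_2\ln K_2,\qquad \phi=(t_2\ln K_2)/h.
\]
Then $\phi=\Theta(L^{-2})$, so $\phi\le1/2$ for large $k$. Let $m$ be the least multiple of $d$ with $mC\ge h+2t_1$. Then $m=\Theta(t_1k)$ and
\[
mC\le nr+(t_1+t_2)\big(\tfrac12\ln k+O(1)\big),\qquad \frac{t_1+t_2}{n}\le\frac{1+1/L}{k(1-1/L)}.
\]
Thus $m/n$ satisfies the claimed bound.

Each batch independently picks a uniform long block and a uniform short block. Each of its queries applies an independent, uniformly random table $[K_1]\times[K_2]\to[M]$ to the two indices, and so involves $k$ items. The decoder finds a vector of indices of maximum likelihood and outputs the corresponding codewords.

We show that, for every true index vector, the decoder fails with probability $o(1/k)$ over the scheme and the workers. Since $n\le k(t_1+t_2)$, the expected number of wrong labels is then at most $n\he-(t_1+t_2)+n\cdot o(1/k)\le n\he$. Some fixed scheme therefore has $P_e\le\he$.

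\paragraph{Competing index vectors.} Fix the true indices. The correct answers $U_j$ are iid uniform and independent of the chosen blocks. The variables $\imath_j=\ln(MW_{\epsilon_j}(V_j|U_j))$ are thus iid with mean $C$ and independent of the chosen blocks. They satisfy $|\imath_j|\le\kappa$ almost surely for a constant $\kappa$. Let $I=\sum_j\imath_j$.

Let $A$ be a nonempty set of blocks, containing fractions $\alpha_1$ of the long and $\alpha_2$ of the short blocks. Let $I_A$ be the sum of $\imath_j$ over the queries that use a block of $A$, and define
\[
\tau=(1-\phi)\alpha_1+\phi\alpha_2,\qquad \xi=\alpha_1(1-\alpha_2)+\alpha_2(1-\alpha_1).
\]
At most $e^{\tau h}$ index vectors differ from the truth exactly on $A$. Condition on the chosen blocks, the $U_j$ and $Y$. For any one such vector, its answers to the queries that use $A$ are iid uniform, and its other answers are the true ones. Since $\sum_uW_\epsilon(v|u)=1$, its likelihood ratio against the truth has conditional mean $e^{-I_A}$. By Markov's inequality, the conditional probability that some such vector is at least as likely as the truth is at most
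\begin{equation}\label{eunion}
e^{\tau h-I_A}.
\end{equation}

\paragraph{Concentration.} By Chebyshev's inequality, $I\ge h+t_1$ except with probability $m\kappa^2/t_1^2=o(1/k)$. On this event, (\ref{eunion}) is at most $e^{-t_1}$ when $A$ contains all blocks.

Now let $A$ be a proper nonempty set of blocks. Then $I_A-\tau I$ is a sum of $m/d$ independent copies of $\Gamma=(\chi-\tau)\Sigma$. Here $\chi$ indicates that a batch uses $A$, and $\Sigma$ is the sum of the $\imath_j$ in the batch, independent of $\chi$. We have
\[
E\chi-\tau=\phi\alpha_1(1-\alpha_2)+(1-\phi)\alpha_2(1-\alpha_1)\in[\phi\xi,\xi].
\]
Since $\tau$ lies between $\alpha_1$ and $\alpha_2$, also $\tau(1-\tau)\le\xi$. Hence
\[
E(\chi-\tau)^2=\tau(1-\tau)+(1-2\tau)(E\chi-\tau)\le2\xi .
\]
It follows that $E\Gamma\ge dC\phi\xi$, $E\Gamma^2\le2d^2\kappa^2\xi$ and $|\Gamma|\le d\kappa$. Take $s=C\phi/(8d\kappa^2)$. From $e^{-x}\le1-x+x^2$ for $|x|\le1$ we get $Ee^{-s\Gamma}\le\exp(-\frac34sdC\phi\xi)$, and so
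\[
\Pr\big(I_A-\tau I<\tfrac12mC\phi\xi\big)\le\exp\Big(-\frac{mC^2\phi^2\xi}{32d\kappa^2}\Big).
\]
Outside this event, and if $I\ge h$, the bound (\ref{eunion}) is at most $\exp(-\frac12mC\phi\xi)$. By the sizes of $m$, $\phi$ and $d$, both exponentials are at most $\exp(-c_5L^2t_1\xi)$ for a constant $c_5>0$.

It remains to sum over $A$. Let $w=\sum_{i=1,2}t_i\min(\alpha_i,1-\alpha_i)$, an integer. At most $4(2t_1)^w$ sets have a given $w$. Since $\xi\ge\min(\alpha_i,1-\alpha_i)$ for both $i$, we have $t_1\xi\ge w/2$. If $w=0$ then $\xi=1$, because $A$ is proper and nonempty. In all cases $t_1\xi\ge(w+1)/4$. As $\ln t_1=O(L)$, the proper sets contribute at most
\[
\sum_{w\ge0}8(2t_1)^w\exp\big(-c_5L^2(w+1)/4\big)=o(1/k).\tag*{$\square$}
\]

\section{Proof of Lemma \ref{LLow}}\label{ALow}
Fix a $k$-item scheme, possibly adaptive. For disjoint sets $J,T$ of items define
\begin{equation}\label{eD}
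\cD(J|T)=E\,D\Big(P_{B_J|Y,B_T}\,\Big\|\prod_{i\in J}Q_{\hat B_i}\Big)=-H(B_J|Y,B_T)-\sum_{i\in J}E\ln Q_{\hat B_i}(B_i).
\end{equation}
The first expression shows that $\cD(J|T)\ge0$. The second gives the chain rule $\cD(J\cup J'|T)=\cD(J|T)+\cD(J'|T\cup J)$ for disjoint $J,J',T$. Write $\cD=\cD([n]|\emptyset)$.

\paragraph{The excess budget bounds $\cD$.} By (\ref{eQ}) and (\ref{er}),
\[
-E\ln Q_{\hat B_i}(B_i)=H-r+\lambda\big(\Pr(\hat B_i\ne B_i)-\he\big).
\]
Also $I(B^n;Y_j|Y^{j-1})\le C$ for each $j$. So, if $P_e\le\he$,
\begin{equation}\label{ebudget}
\cD=I(B^n;Y)-nr+n\lambda(P_e-\he)\le I(B^n;Y)-nr\le mC-nr.
\end{equation}

\paragraph{All other labels revealed.} Given $B_{\sim i}$, the label $B_i$ has law $P$ and the scheme is a test of $B_i$. This test is non-adaptive if the scheme is. Let $\gamma_0=\min(\gamma,H)$ for a non-adaptive scheme and $\gamma_0=\min(\gamma^{\ad},H)$ otherwise. Then
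\begin{equation}\label{eall}
\cD(\{i\}\,|\,[n]\setminus\{i\})\ge\gamma_0.
\end{equation}

\paragraph{A few labels hidden.} Let $T_s$ contain each item other than $i$ independently with probability $1-s$, and let $E_s$ denote the average over $T_s$. We claim that
\begin{equation}\label{estab}
E_s\,I(B_i;Y|B_{T_s})\ge(1-s)^{k-1}I(B_i;Y|B_{\sim i}).
\end{equation}
For every fixed $T\not\ni i$,
\[
I(B_i;Y|B_T)=\sum_j\sum_y\Pr(Y^{j-1}=y)\,I(B_i;Y_j|B_T,Y^{j-1}=y),
\]
so it suffices to compare these nonnegative terms one at a time. Fix $j$ and $y$, which determine the query and its set $S$. If $i\notin S$, the term for $B_{\sim i}$ is zero. If $i\in S$, then $T_s\supseteq S\setminus\{i\}$ with probability at least $(1-s)^{k-1}$. For any such $T$, the law of $Y_j$ given $y$ and all labels depends only on $B_S$, and therefore
\begin{align*}
I(B_i;Y_j|B_T,y)&=H(Y_j|B_T,y)-H(Y_j|B_S,y)\\
&\ge H(Y_j|B_{\sim i},y)-H(Y_j|B_S,y)=I(B_i;Y_j|B_{\sim i},y).
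\end{align*}
This proves (\ref{estab}).

The labels are independent, so $H(B_i|Y,B_T)=H-I(B_i;Y|B_T)$. Hence $\cD(\{i\}|T)-I(B_i;Y|B_T)$ does not depend on $T$. Combine (\ref{eall}) and (\ref{estab}) with $1-(1-s)^{k-1}\le ks$, $I(B_i;Y|B_{\sim i})\le H$ and nonnegativity of (\ref{eD}). This gives
\[
E_s\,\cD(\{i\}|T_s)\ge(\gamma_0-kHs)_+.
\]

\paragraph{Random order.} Give the items independent uniform marks in $[0,1]$, and apply the chain rule in decreasing order of the marks. Given that item $i$ has mark $s$, its set of predecessors is distributed as $T_s$. Averaging over the marks and using $\gamma_0\le kH$,
\[
\cD=\sum_i\int_0^1E_s\,\cD(\{i\}|T_s)\,ds\ge n\int_0^1(\gamma_0-kHs)_+\,ds=\frac{n\gamma_0^2}{2kH}.
\]
The lemma follows from (\ref{ebudget}). \hfill$\square$

\section{Proof of Lemma \ref{LGam}}\label{AGam}
The function $\rho$ is continuous and nonnegative on the simplex, and its zero set is $\cQ$. Suppose there are tests $\sigma_1,\sigma_2,\dots$ with $E\rho(\Pi)\to0$.

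\paragraph{A limiting test.} Observations from constant queries do not affect the posterior and serve only as independent randomness. By fixing that randomness at its best value, we may assume that no constant query is asked. A test is then a map from finite strings of observations to a finite set of actions: stop, or ask a nonconstant $f$. For a non-adaptive test, the action depends only on the length of the string. Passing to a subsequence, the maps $\sigma_l$ converge pointwise to a map $\sigma$, which is non-adaptive if all $\sigma_l$ are.

Let $y$ be a string that occurs with positive probability under $\sigma$, and let $\Pi_y$ be its posterior. For large $l$, the test $\sigma_l$ agrees with $\sigma$ on $y$ and its prefixes. Under $\sigma_l$ we thus have $E[\Pi|y]=\Pi_y$ and $E[\rho(\Pi)|y]\to0$. Consequently:
\begin{enumerate}
\item[(i)] $\Pi_y$ lies in the convex hull of $\cQ$, and $\Pi_y\in\cQ$ if $\sigma$ stops at $y$.
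\end{enumerate}
The convex hull is a compact set of distributions with full support. So every query of $\sigma$ yields at least a fixed positive amount of mutual information about $B$, given the past. The total is at most $H$, and hence:
\begin{enumerate}
\item[(ii)] $\sigma$ stops almost surely.
\end{enumerate}
Each $Q_a\in\cQ$ has $Q_a(a)=1-\he>p_1$. So $P\notin\cQ$, and $\sigma$ asks at least one query. A perfect worker's response to it would produce a posterior with a zero entry, contrary to (i). Thus $0\notin\cE$. Fix any $\epsilon\in\cE$ with $\epsilon<1-1/M$; one exists because $C>0$.

\paragraph{Adaptive tests.} Run $\sigma$ on a pool with the single skill level $\epsilon$. Every string that can occur could also occur before, with the same posterior. So (i) holds, and (ii) follows as before. The final posterior lies in $\cQ$ and has mean $P$. Since $p_1>\theta$ and $Q_a(1)=\theta$ for $a\ne1$, it equals $Q_1$ with positive probability. Along such a path, the odds of label $1$ against label $2$ move from $p_1/p_2$ to $Q_1(1)/Q_1(2)=e^\lambda$. Each response multiplies these odds by $1$ or $e^{\pm\beta_\epsilon}$. Hence $\lambda-\ln(p_1/p_2)$ is an integer multiple of $\beta_\epsilon$. As $\epsilon$ was arbitrary, $\he$ is resonant.

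\paragraph{Non-adaptive tests.} By (ii), $\sigma$ is a finite list $f_1,\dots,f_t$. Since $0\notin\cE$, every string of $t$ observations has positive probability. Fix the observations from $f_2,\dots,f_t$, and let $\Pi'$ be the posterior given these alone. A response $v$ to $f_1$ at skill level $\epsilon$ then gives the posterior
\[
\Pi^v(b)\propto\Pi'(b)\,e^{\beta_\epsilon\one[f_1(b)=v]}.
\]
Take distinct $v,v'$ in the range of $f_1$. By (i), $\Pi^v=Q_a$ and $\Pi^{v'}=Q_{a'}$ with $p_a,p_{a'}\ge\theta$. Taking the logarithm of their ratio, the functions
\[
\beta_\epsilon\big(\one[f_1(b)=v]-\one[f_1(b)=v']\big)\quad\text{and}\quad\lambda\big(\one[b=a]-\one[b=a']\big)
\]
of $b$ differ by a constant. The first is nonconstant, so $a\ne a'$. Comparing their sets of maximizers gives $f_1^{-1}(v)=\{a\}$. Comparing their maximum minus minimum gives $\beta_\epsilon=\lambda$.

Since $v$ was arbitrary in the range, $f_1$ is injective and $p_a\ge\theta$ for every label $a$. Then $\Pi'(b)\propto Q_a(b)e^{-\lambda\one[a=b]}=\theta$, so $\Pi'$ is uniform. If $t\ge2$, switching a response to $f_2$ at level $\epsilon$ between two values in its range would change $\Pi'$. Hence $t=1$ and $P=\Pi'$ is uniform.

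A response outside the range of $f_1$, or from a worker of level $1-1/M$, would leave the posterior at $P\notin\cQ$. So $M=N$ and no such worker exists. Finally $\theta=\he/(N-1)$, so $\beta_\epsilon=\lambda$ means $\epsilon=\he$. This holds for every $\epsilon\in\cE$, and the problem is matched. \hfill$\square$

\section{Proof of Lemma \ref{LWeak}}\label{AWeak}
Expectations here are under $P^J$. Let $E_i$ average over coordinate $i$, and put $\mathcal Lg=\sum_{i\in J}(g-E_ig)$. If $B\sim P^J$ and $B^{(i)}$ is $B$ with coordinate $i$ resampled, then
\begin{equation}\label{eDir}
E[f\mathcal Lg]=\tfrac12\sum_iE\big[(f(B)-f(B^{(i)}))(g(B)-g(B^{(i)}))\big].
\end{equation}
We use the logarithmic Sobolev inequality for product measures \cite[Lemma 3.2 and Theorem A.1]{DS}. It states that there is $c_P$, depending only on $P$, such that $E[g^2\ln(g^2/Eg^2)]\le c_PE[g\mathcal Lg]$ for all $g$.

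First suppose $\psi=\prod_i\psi_i$ with $\psi_i=Q_{a_i}/P$. Then $\mathcal L\psi=\psi\sum_i(1-(E\psi_i)/\psi_i)$. Under the probability measure $\psi P^J/E\psi$, the summands are independent, centered and bounded by a constant $c_6$. Since $E\psi\le1$, the Cauchy--Schwarz inequality gives $E|\mathcal L\psi|\le c_6\sqrt k$. Both inequalities pass to mixtures.

Now put $g=\min((\psi-u/2)_+,u/2)$. We may assume $g$ is not identically zero. As $g$ is a nondecreasing $1$-Lipschitz function of $\psi$, (\ref{eDir}) gives
\[
E[g\mathcal Lg]\le E[g\mathcal L\psi]\le\tfrac u2\,c_6\sqrt k.
\]
By Markov's inequality $P^J(g\ne0)\le2/u$. Jensen's inequality then gives
\[
E\Big[g^2\ln\frac{g^2}{Eg^2}\Big]\ge E[g^2]\ln\frac1{P^J(g\ne0)}\ge\frac{u^2}4P^J(\psi\ge u)\ln\frac u2 .
\]
Combine the two displays by the logarithmic Sobolev inequality, and use $\ln(u/2)\ge\frac12\ln u$ for $u\ge4$. This proves the lemma with $c_0=\max(1,4c_Pc_6)$. \hfill$\square$

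\section{Proof of Theorem \ref{TBat}}\label{ABat}
Fix a $d$-batched scheme with $P_e\le\he$. By (\ref{ebudget}), $mC\ge I(B^n;Y)\ge nr$. Taking $c_2$ large and $c_1\le R_{\min}$, we may assume $Cd\ge24$ and $mC\le2nr$, since otherwise the claim is immediate.

\paragraph{An informative batch.} Let $T$ be any set of at most $nr/(2H)$ items. Then $I(B^n;Y|B_T)\ge nr-|T|H\ge nr/2$. The observations $Y_G$ of different batches $G$ are independent given $B^n$, so $I(B^n;Y|B_T)\le\sum_GI(B^n;Y_G|B_T)$. Some batch $G$, with item set $S$, therefore has
\[
I(B_J;Y_G|B_T)\ge\frac{nr/2}{m/d}\ge\frac{Cd}4,\qquad\text{where }J=S\setminus T.
\]
Given $B_T$ and $Y_G$, the posterior of $B_J$ is $P^J(\cdot|\mathcal A)$, where $\mathcal A$ is the set of label vectors consistent with the hammers' responses. Put $\omega=-\ln P^J(\mathcal A)$, so that $E\omega=I(B_J;Y_G|B_T)$. Given $B_T$ and the skill levels, $\mathcal A$ is the cell containing $B_J$ in a partition with at most $M^d$ cells. Thus $Ee^\omega\le M^d$, which implies $E(\omega-d\ln M)_+\le1$. It follows that
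\[
\frac{Cd}4\le E\omega\le\frac{Cd}8+d\ln M\cdot\Pr\Big(\omega\ge\frac{Cd}8\Big)+1.
\]
Using $Cd\ge24$ and $C=q\ln M$, we obtain $\Pr(\omega\ge Cd/8)\ge q/12$.

\paragraph{Its contribution to $\cD$.} Let $\bar Q=E[\prod_{i\in J}Q_{\hat B_i}\,|\,Y_G,B_T]$ and $\psi=\bar Q/P^J$. By joint convexity of the divergence,
\[
\cD(J|T)\ge E\,D\big(P^J(\cdot|\mathcal A)\,\|\,\bar Q\big).
\]
Fix $(Y_G,B_T)$ with $\omega\ge Cd/8\ge3$, and put $u_0=2c_0\sqrt k\,e^\omega/\omega$. Then $u_0\ge e^{\omega/2}>4$. For $u\ge u_0$, Lemma \ref{LWeak} gives $P^J(\psi\ge u\,|\,\mathcal A)\le u_0/u$. Integrating against $du/u$ shows that $\ln\psi$ has mean at most $\ln u_0+1$ under $P^J(\cdot|\mathcal A)$. Therefore
\[
D\big(P^J(\cdot|\mathcal A)\,\|\,\bar Q\big)\ge\omega-\ln u_0-1=\ln\frac{\omega}{2ec_0\sqrt k}.
\]
The divergence is always nonnegative, so
\[
\cD(J|T)\ge\frac q{12}\Big(\ln\frac{Cd}{16ec_0\sqrt k}\Big)_+.
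\]

\paragraph{Iteration.} Start from $T=\emptyset$, and replace $T$ by $T\cup J$ as long as $|T|\le nr/(2H)$. Each step adds between $1$ and $k$ items, so there are at least $nr/(2Hk)$ steps. The chain rule, nonnegativity of the term for the remaining items, and (\ref{ebudget}) give
\[
mC-nr\ge\cD\ge\frac{nrq}{24Hk}\Big(\ln\frac{Cd}{16ec_0\sqrt k}\Big)_+.
\]
Dividing by $nC$ proves the lower bound. For $d=\lfloor k^\nu\rfloor$ with $\frac12<\nu<1$, the matching upper bound is that of Appendix \ref{AUp}. \hfill$\square$

\end{document}
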